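# On Basing One-Way Functions on the NP-Hardness of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Applebaum, Barak and Xiao (FOCS '08) proved that a constant-round Turing reduction from* **NP** *to improper learning of circuits would turn any average-case hard problem in* **NP** *into a one-way function. We prove that worst-case hardness is enough: given such a reduction, (infinitely-often) one-way functions exist if and only if* $\mathbf{NP}\not\subseteq\mathbf{BPP}$. *This was previously known for non-adaptive reductions. Our theorem also covers a larger class of reductions. They may give the learner arbitrary lists of examples, may rely on nearly optimal sample complexity, and need be correct only when all answers come from one deterministic learner. Under subexponential worst-case hardness we can allow* $o(\log\log n)$ *rounds.*

*We also determine the cost of adaptivity. If auxiliary-input one-way functions do not exist, a language with a $t$-round reduction to learning is decidable in time* $n^{2^{O(t)}}$. *For every* $t\le\log n$ *we give an oracle relative to which this is tight, even on average and for an* **NP**-*complete language. Hence no relativizing proof extends the theorem of Applebaum, Barak and Xiao to a superconstant number of rounds.*

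## 1. Introduction

A learning algorithm sees labeled examples from an unknown distribution and must produce a rule that labels future examples well. In the PAC model [22], the labels come from a function in a known concept class. In the agnostic model [14] they are arbitrary, and the rule must compete with the best function in the class. The learner is *improper* if its rule may be any circuit. Applebaum, Barak and Xiao [1] studied the following basic hardness statement, which they named "Learning is Hard".

**Assumption 1 (LIH).** *No polynomial-time algorithm PAC-learns Boolean circuits of polynomial size.*

**Basing LIH on NP-hardness.** LIH follows from the existence of one-way functions, and one would like to derive it from $\mathbf{NP}\not\subseteq\mathbf{BPP}$. The main theorem of [1] on Turing reductions (Theorem 2 there) says that such a derivation would have cryptographic consequences. Suppose that a language $L$ reduces to agnostic learning of circuits in a constant number of adaptive rounds. Then worst-case hardness of $L$ yields an auxiliary-input one-way function, and average-case hardness of $L$ yields a one-way function.

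This theorem has three restrictions. To obtain a one-way function, it needs average-case hardness. Each query must be a circuit that samples independent examples, a restriction noted in [1, Footnote 9]. Finally, the number of rounds must be constant, and fully adaptive reductions are left open.

### 1.1. Our Results

For **NP**-complete languages we remove the first two restrictions. In the terminology of [11], a constant-round reduction from **NP** to learning excludes both Heuristica and Pessiland. We then show that the third restriction is necessary for relativizing proofs, and that it can be relaxed under subexponential hardness assumptions.

As in [1], our one-way functions are secure against uniform algorithms on infinitely many input lengths, and a reduction may not assume a particular bound on the size of the hypotheses. We do not address the results of [1] on collapsing the Polynomial Hierarchy.

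**Related work.** The closest result is due to Goldberg and Kabanets [5]. They obtain one-way functions from worst-case hardness of **NP** for a class of randomized *non-adaptive* reductions to agnostic learning. Nanashima [18] proved a similar statement for non-adaptive black-box reductions to inverting auxiliary-input functions. Our step from average-case to worst-case hardness uses an idea from the work of Hirahara and Nanashima on zero knowledge [8], as simplified by Liu, Mazor and Pass [17]. Conditional **NP**-hardness results for improper learning appear in [4, 5].

Hirahara and Nanashima [7, 9] give average-case agnostic learners when one-way functions do not exist. Our use of prediction is in the same spirit. What we need, however, is one learner that is correct on *every* distribution and can be simulated through several rounds of interaction.

Xiao [23] constructed an oracle relative to which learning is hard and auxiliary-input one-way functions do not exist. Our oracle must also support a reduction from **NP** with few rounds. We borrow his method of inversion, which learns the secrets that a circuit often uses and passes them to a space-bounded oracle.

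### 1.2. Reductions to Learning

We view a learner as a deterministic function that maps a size parameter $s$ and a list of $m$ examples to a circuit. On independent examples, it must come within $O(\log s\cdot\sqrt{s/m})$ of the best circuit with an $s$-bit description. This is the Occam bound up to a logarithmic factor.

A *$t$-round reduction* sends $t$ batches of lists, generated in any way, and may read the code of the circuits that it receives. It must be correct for every learner (see Definition 4.1). This includes the reductions of [1]. It also includes reductions that test the hypothesis on examples withheld from the learner, in the style of reductions from refutation [21].

**Theorem 1.** *Suppose that an* **NP**-*complete language has a $t$-round reduction to learning.*

1. *If $t=O(1)$, then one-way functions exist if and only if $\mathbf{NP}\not\subseteq\mathbf{BPP}$.*
2. *If $t=o(\log\log n)$ and $\mathbf{NP}\not\subseteq\mathbf{BPTIME}(2^{n^{o(1)}})$, then one-way functions exist.*

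**The cost of adaptivity.** For arbitrary languages we have the following bounds, which are subexponential for all $t=o(\log n)$.

**Theorem 2.** *Suppose that $L$ has a $t$-round reduction to learning.*

1. *If auxiliary-input one-way functions do not exist, then $L\in\mathbf{BPTIME}(n^{2^{O(t(n))}})$.*
2. *If one-way functions do not exist, then on every samplable ensemble $L$ has an errorless heuristic that runs in time $n^{2^{O(t(n))}}$.*

The proofs of both theorems relativize. The next theorem matches Theorem 2 up to the constant multiplying $t$.

**Theorem 3.** *Let $t$ be nondecreasing and computable in time $\mathrm{poly}(n)$, with $1\le t(n)\le\log n$ for $n\ge2$. Relative to some oracle, there is an* **NP**-*complete language $L$ such that:*

1. *$L$ has a $t$-round reduction to PAC learning. The queries are samplers as in [1], their labels agree with small circuits, and the hypotheses are used as black boxes.*
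2. *Every probabilistic algorithm with running time less than $n^{2^{t(n)}}$ decides $L$ with probability at most $1/2+2^{-n/4}$ on a random $n$-bit string beginning with $0$, for all large $n$.*
3. *Auxiliary-input one-way functions do not exist.*

For unbounded $t$, this oracle makes **NP** hard on average. So constant adaptivity is exactly the limit for relativizing proofs of Theorem 1(1) and of [1, Theorem 2]. We do not know whether Theorem 1(2) holds for all $t=o(\log n)$. Remark 4.5 proves it in a special case.

### 1.3. Our Techniques

The argument of [1] inverts the sampler of a query and thereby approximates the best possible classifier for its distribution.

**Lists of examples.** A list comes with no sampler. We instead treat the whole reduction as a source of random lists, and use inversion to predict each label from the preceding part of the list. A martingale argument, in the spirit of [3], shows that on almost every list this predictor makes nearly as few mistakes as the best concept. Online-to-batch conversion [2, 16] then gives a hypothesis. On the remaining lists the learner uses exhaustive search, which the simulation will almost never need.

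**One learner for all rounds.** The predictor for the second round depends on the answers in the first, so those answers must be computed without it. Yet a learner does not know in which round it is called. Our learner goes through the predictors in order and switches to a new one only if it beats all earlier ones by a margin. On the queries of round $j$, the $j$-th predictor is almost never beaten by that margin. We can therefore answer round $j$ before the later predictors have been constructed.

**Worst-case hardness.** The simulation can test its inverters, so it gives an errorless heuristic. Following [8, 17], we use this heuristic to break every auxiliary-input pseudorandom generator, and hence to invert every circuit. We then run the simulation again with the stronger inverter.

**The oracle.** We build a tower of random functions in which values at one level are needed to draw examples from the next. A learner climbs the tower with small hypotheses, much as in [13]. Without a learner, each level squares the running time. The main point is that a circuit of size $N$, even one chosen after the oracle, can repeatedly use only $O(N)$ values that it cannot afford to compute.

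### 1.4. Organization

Section 2 fixes definitions and recalls facts on inversion. Section 3 constructs the learner, Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3.

## 2. Preliminaries

**Notation.** Logarithms are in base 2. We write $|C|$ for the description length of a circuit $C$, which bounds its number of inputs and wires. A round bound $t$ is nondecreasing, computable in time $\mathrm{poly}(n)$, and satisfies $1\le t(n)\le n$.

An ensemble $\{Z_n\}$ is *samplable* if $Z_n$ is supported on strings of length at most $n$ and can be sampled in time $\mathrm{poly}(n)$. An *errorless heuristic* for $L$ on this ensemble is a probabilistic algorithm that takes $(z,1^n)$ and outputs $0$, $1$ or $\perp$. For every $z$ of length at most $n$, it outputs the wrong bit with probability at most $1/20$. For all large $n$, it outputs $\perp$ with probability at most $1/20$ when $z\leftarrow Z_n$.

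**Learning models.** Let $\mathcal C_s$ be the class of circuits described by $s$-bit strings. Descriptions may be padded, and a string that does not describe a circuit of the right arity denotes the constant $0$. For a distribution $D$ on labeled examples, put $\mathrm{err}(h)=\Pr_{(x,y)\leftarrow D}[h(x)\ne y]$ and $\mathrm{opt}=\min_{f\in\mathcal C_s}\mathrm{err}(f)$.

A *query* is a pair $q=(1^s,S)$. Here $s\ge1$, and $S=((x_1,y_1),\dots,(x_m,y_m))$ is a list of $m\ge2$ examples of a common length with binary labels. We write $S_{<i}$ for its first $i-1$ entries.

**Definition 2.1.** *A* learner *is a function $\Lambda$ from queries to circuits such that, for all $s,m,D$, with probability at least $1-2^{-s}$ over $S\leftarrow D^m$,*
$$\mathrm{err}(\Lambda(1^s,S))\le \mathrm{opt}+14\log(2s)\sqrt{s/m}.$$

Demanding more of learners demands less of reductions, and so strengthens Theorems 1 and 2.

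### 2.1. Inverting circuits

A probabilistic procedure $I$ *inverts $C$ with probability $p$* if $\Pr[C(I(C(r)))=C(r)]\ge p$ for uniform $r$. A polynomial-time function is *one-way* if, for every polynomial $p$, every probabilistic polynomial-time (PPT) algorithm has inversion probability below $1/p(n)$ on infinitely many lengths $n$. An *auxiliary-input one-way function* [19] is a polynomial-time family $\{f_z\}$ with the same property, except that the algorithm receives $z$ and has inversion probability below $1/p(|z|)$ for infinitely many $z$.

We use three standard results. Their auxiliary-input forms appear in [1, Propositions 2.5 and 2.7], and we take the auxiliary input to be a circuit.

**Proposition 2.2.**

1. ([24]) *If auxiliary-input one-way functions do not exist, there is a PPT algorithm $A$ such that $A(C,\cdot)$ inverts every circuit $C$ with probability $3/4$. If one-way functions do not exist, then for every polynomial-time function and polynomial $p$, some PPT algorithm inverts the function with probability $1-1/p(n)$ on all large lengths $n$.*
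2. ([12]) *There are a polynomial-time map $(C,1^w)\mapsto\widehat C$ and a PPT oracle algorithm $J$ with the following property. If $I$ inverts the circuit $\widehat C$ with probability $1/2$, then $(J^I(C,1^w,C(r)),C(r))$ is within statistical distance $1/w$ of $(r,C(r))$.*
3. ([6]) *There are an increasing polynomial $d(N)\ge N$, a polynomial-time function $G$, and a PPT oracle algorithm $B$ with the following property. For $|C|=N$, the map $G(C,\cdot)$ sends $d(N)$ bits to $4d(N)$ bits. If a probabilistic test $T$ distinguishes its output from uniform with advantage $1/2$, then $B^T(C,\cdot)$ inverts $C$ with probability $3/4$.*

The next lemma follows from a universal function in the style of Levin [15]. Its proof is in Appendix A.

**Lemma 2.3.** *If one-way functions do not exist, there is a PPT algorithm $A$ such that the following holds for all large $N$. Let $e$ be a randomized program of length at most $\log N$ that outputs a circuit within $N$ steps. With probability at least $1-1/N$ over its output $C$, the procedure $A(1^N,C,\cdot)$ inverts $C$ with probability $3/4$.*

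For a random pair $(u,y)$ with $y\in\{0,1\}$, the *excess* of a function $P$ is $\Pr[P(u)\ne y]-\min_g\Pr[g(u)\ne y]$, where $g$ ranges over all functions. The following is the prediction argument of [1, Section 4.2].

**Lemma 2.4.** *From $1^w$ and a circuit $E$ that samples $(u,y)$, one can compute in polynomial time a circuit $C$. Given also a randomized circuit $I$, one can compute in probabilistic polynomial time a deterministic circuit $P$. If $I$ inverts $C$ with probability $1/2$, the expected excess of $P$ is at most $1/w$.*

*Proof.* Write $E(r)=(E_1(r),E_2(r))$. Obtain $C$ by applying Proposition 2.2(2) to $(E_1,1^{4w})$. Given $u$, run $J^I$ and apply $E_2$ to the result, obtaining a bit $\tilde y$.

Let $p(u)$ and $\tilde p(u)$ be the conditional means of $y$ and $\tilde y$. The pairs $(u,y)$ and $(u,\tilde y)$ have distance at most $1/(4w)$, so $\mathbb E|p-\tilde p|\le1/(4w)$. The average $\hat p$ of $4w^2$ independent copies of $\tilde y$ satisfies $\mathbb E|\hat p-\tilde p|\le1/(4w)$.

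Let $P$ output $1$ when $\hat p\ge1/2$, with randomly chosen coins hardwired. If this is not an optimal guess at $u$, its additional error there is $|2p-1|\le2|\hat p-p|$. Taking expectations proves the lemma. □

## 3. One Learner for All Rounds

Fix an integer $t\ge1$, arbitrary functions $P_1,\dots,P_t:\{0,1\}^*\to\{0,1\}$, and thresholds
$$2^{2^t}\le\tau_1\le\dots\le\tau_t<\tau_{t+1}=\infty .$$
We construct a function $\Lambda$ from these data. We show that it is always a learner, and that a good choice of $P_j$ lets us compute it without knowing $P_{j+1},\dots,P_t$.

### 3.1. The construction

On a query $q=(1^s,S)$ with $m$ examples, put
$$k=\lfloor m/2\rfloor,\qquad a=2\sqrt{sk}.$$
Examples $1,\dots,k$ are used for *training*, and examples $k+1,\dots,2k$ for *validation*. For $1\le j\le t+1$, define a circuit $g_j$ and a score $M_j$ as follows, breaking ties in a fixed way.

- If $2^s\le\max(m,\tau_j)$, we call $j$ *exhaustive*. Then $g_j$ is a member of $\mathcal C_s$ with the fewest training mistakes, and $M_j$ is the number of these mistakes.
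- Otherwise let $h_{j,i}(x)=P_j(s,m,S_{<i},x)$ for $1\le i\le k$. Then $M_j=|\{i\le k:h_{j,i}(x_i)\ne y_i\}|$, and $g_j$ is a circuit for the $h_{j,i}$ with the fewest validation mistakes.

Call $j$ a *record* if $j=1$ or $M_j<\min_{j'<j}M_{j'}-3a$. Let $\Lambda_j(q)=g_b$, where $b$ is the largest record with $b\le j$. Finally, let $\Lambda=\Lambda_{t+1}$.

In our application each $P_j$ is given by a circuit on padded strings, and equals $0$ on strings too long for that circuit. The circuit for $h_{j,i}$ is obtained by hardwiring. For $j\le t$, the function $\Lambda_j$ then depends only on the first $j$ predictors and thresholds. It is computable in time polynomial in $|q|+\tau_j+\sum_{j'\le j}|P_{j'}|$.

We will repeatedly use Fact A.1. For our value of $a$, it says that a sum of $k$ indicators deviates from the sum of their conditional means by $a$, in a given direction, with probability at most $e^{-8s}$.

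### 3.2. Correctness on every distribution

**Lemma 3.1.** *$\Lambda$ is a learner.*

*Proof.* Fix $s,m,D$ and draw $S\leftarrow D^m$. Consider the following conditions.

1. Every $f\in\mathcal C_s$ makes $k\cdot\mathrm{err}(f)\pm a$ training mistakes.
2. Every non-exhaustive $j$ satisfies $\sum_{i\le k}\mathrm{err}(h_{j,i})\le M_j+a$.
3. For every non-exhaustive $j$ and every $i\le k$, the function $h_{j,i}$ makes $k\cdot\mathrm{err}(h_{j,i})\pm a$ validation mistakes.

Fact A.1 applies to each inequality, because $h_{j,i}$ depends only on examples before the $i$-th. Note also that $k\ge m/3$, so $a/k\le3.5\sqrt{s/m}$.

If $2^s\le\max(m,\tau_1)$, all indices are exhaustive. Condition 1 fails with probability at most $2^{s+1}e^{-8s}\le2^{-s}$. When it holds, the output has error at most $\mathrm{opt}+2a/k$, as required.

Otherwise $m<2^s$ and $t<\log s$. There are at most $2^{s+1}+t+2tk\le2^{3s}$ inequalities, so all hold except with probability $2^{-s}$. Assume that they do. Then every $j$ satisfies
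$$k\cdot\mathrm{err}(g_j)\le M_j+3a. \tag{1}$$
For exhaustive $j$ this follows from Condition 1. For other $j$, Condition 3 gives $k\cdot\mathrm{err}(g_j)\le k\min_i\mathrm{err}(h_{j,i})+2a$, and Condition 2 gives (1).

Let $b$ be the last record. At each later index the running minimum of the scores falls by at most $3a$. Hence $M_b\le M_{t+1}+3at$. Condition 1 gives $M_{t+1}\le k\cdot\mathrm{opt}+a$. By (1),
$$\mathrm{err}(g_b)\le\mathrm{opt}+(3t+4)\frac ak\le\mathrm{opt}+14\log(2s)\sqrt{s/m}.\qquad\square$$

### 3.3. Computing the learner on a random query

Let $Q$ be any distribution on queries of length at most $N$. The examples within a query may be arbitrarily correlated. Define the *next-label distribution* of $Q$ by drawing a query from $Q$ and a uniform $i\in\{1,\dots,N\}$. If $i\le k$, output $(u_i,y_i)$, where $u_i=(s,m,S_{<i},x_i)$. Otherwise output $(\perp,0)$.

**Lemma 3.2.** *Let $j\le t$. If $P_j$ has excess at most $\gamma$ on the next-label distribution of $Q$, then*
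$$\Pr_{q\leftarrow Q}[\Lambda_j(q)\ne\Lambda(q)]\le N\gamma+1/\tau_j .$$

*Proof.* It suffices to bound the probability of a record after $j$. For $i\le k$, define
$$\beta_i=\min_{c\in\{0,1\}}\Pr[y_i\ne c\mid u_i],\qquad \xi_i=\Pr[y_i\ne P_j(u_i)\mid u_i]-\beta_i\ge0 .$$
Since $u_i$ determines $i$, the excess bound gives $\mathbb E\sum_{i\le k}\xi_i\le N\gamma$. Thus $\sum_i\xi_i\le1\le a$ except with probability $N\gamma$.

Now condition on $s$ and $m$. If $j$ is exhaustive, all later scores equal $M_j$, and there is no later record. So suppose that $2^s>\max(m,\tau_j)$.

The string $u_{i+1}$ determines both $u_i$ and $y_i$. Hence Fact A.1 applies to the mistakes of any fixed function of $u_i$. Given $u_i$, such a function errs with probability at least $\beta_i$. Apply the fact to the $2^s$ concepts and to $P_j,\dots,P_t$. Except with probability $(2^s+t)e^{-8s}\le2^{-s}<1/\tau_j$, we obtain
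$$M_j\le\sum_i\beta_i+\sum_i\xi_i+a,\qquad M_{j'}\ge\sum_i\beta_i-a\quad\text{for all }j'>j .$$
If also $\sum_i\xi_i\le a$, then $M_{j'}\ge M_j-3a$ for all $j'>j$. So no such $j'$ is a record. □

## 4. Turing Reductions to Learning

**Definition 4.1.** *A* $t$-round reduction from $L$ to learning *is a probabilistic algorithm $R$ that, on input $z$, sends $t(|z|)$ batches of queries and then outputs a bit. After each batch it receives a circuit for each query. Every move takes time polynomial in the length of its current view, which consists of $z$, its earlier coins and the answers. For every learner $\Lambda$ and every $z$, if each query $q$ is answered by $\Lambda(q)$, then $R$ outputs $L(z)$ with probability at least $2/3$.*

In [1, Definition 4.1] a query is instead a circuit that samples examples. The reduction must succeed whenever every answer is *$\varepsilon$-good*, meaning that its error is within $\varepsilon$ of that of the best concept. Here $\varepsilon$ is inverse polynomial. In the PAC version, this is promised only for samplers whose labels agree with some concept.

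**Claim 4.2.** *A $t$-round reduction in the sense of [1] yields one in the sense of Definition 4.1.*

*Proof.* In a round with $v$ samplers, choose $s$ so that $\mathcal C_s$ contains the relevant concepts and $2^{-s}\le1/(100tv)$. Choose $m$ with $14\log(2s)\sqrt{s/m}<\varepsilon$. Replace each sampler by $m$ independent examples from it. All answers are $\varepsilon$-good except with probability $1/100$, so the success probability is at least $2/3-1/100$. The majority of a constant number of parallel executions restores it to $2/3$. □

### 4.1. Simulating the reduction

Fix a $t$-round reduction $R$ for $L$. The following procedure uses an *inversion routine*, which receives a circuit and returns a randomized circuit intended to invert it.

The input is $(z,1^n)$ with $|z|\le n$. Put $t=t(n)$, adding empty rounds to $R$ if necessary, and put $\tau_0=2^{2^t}$. For $j=1,\dots,t$, perform the following stage.

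1. Construct a circuit that runs $R(z)$ on fresh coins, answers each round $j'<j$ with $\Lambda_{j'}$, and outputs the $j$-th batch. Let $N$ be a power of two that bounds the length of this batch and of a fixed dummy query. Set $\tau_j=\max(\tau_{j-1},100tN)$.
2. Let $Q_j$ be the distribution obtained by sampling the batch, padding it to $N$ queries with the dummy, and choosing one uniformly. Apply Lemma 2.4 to a sampler for its next-label distribution, with $w=10^4t^2N^2$. Call the resulting circuit $C_j$.
3. Give $C_j$ to the inversion routine and receive $I_j$. Use $I_j$ in Lemma 2.4 to obtain $P_j$.
4. Test $I_j$ on $O(t)$ random outputs of $C_j$, accepting if it inverts at least a $5/8$ fraction of them. Use enough trials that, except with probability $1/(100t)$, an inverter with success probability at least $3/4$ is accepted and one with success probability below $1/2$ is rejected.

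After all the stages, output $\perp$ if some test rejected. Otherwise run $R(z)$ a sufficiently large constant number of times, with fresh coins and with $\Lambda_j$ answering round $j$. Output the majority.

**Lemma 4.3.** *For every input and every inversion routine, the following hold.*

1. *The procedure outputs the wrong bit with probability at most $1/20$.*
2. *It outputs $\perp$ with probability at most $1/100+\sum_j\Pr[I_j\text{ does not invert }C_j\text{ with probability }3/4]$.*
3. *There is a constant $b$, depending only on $R$, with the following property. Suppose that the $j$-th call to the routine takes time at most $\rho_j$. Put $\sigma_0=n+\tau_0$ and $\sigma_j=(\sigma_{j-1}+\rho_j)^b$. Then $C_j$ is produced by time $\sigma_{j-1}^b$, and the procedure halts by time $\sigma_t^b$.*

*Proof.* Call stage $j$ *accurate* if $P_j$ has excess at most $\gamma=1/(100tN^2)$, where $N$ is the bound used in that stage. If $I_j$ inverts $C_j$ with probability $1/2$, then Markov's inequality shows that the stage is inaccurate with probability at most $1/(w\gamma)=1/(100t)$. If it does not, the test accepts with probability at most $1/(100t)$. So the probability that all tests accept while some stage is inaccurate is at most $1/100$.

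Fix an outcome in which all stages are accurate. This fixes the predictors and thresholds, and hence fixes a function $\Lambda$, which is a learner by Lemma 3.1. Consider one of the final executions of $R$. By Lemma 3.2, the expected number of queries $q$ in round $j$ with $\Lambda_j(q)\ne\Lambda(q)$ is at most
$$N(N\gamma+1/\tau_j)\le1/(50t).$$
If no round contains such a query, the execution coincides with the execution of $R$ on the same coins with the learner $\Lambda$. Each final execution is therefore correct with probability at least $2/3-1/50$. The majority errs with probability at most $1/100$, which proves Item 1.

Item 2 follows from the choice of the test.

For Item 3, keep a circuit that samples the view of $R$. The circuit for the next round is obtained by attaching circuits for $\Lambda_j$ and for one move of $R$. All operations in stage $j$ before the call to the routine, including writing $\tau_j$ in unary, take time polynomial in $\sigma_{j-1}$. The remaining operations take time polynomial in $\sigma_{j-1}+\rho_j$. These polynomials do not depend on $j$. So for a large enough $b$, induction shows that stage $j$ ends by time $\sigma_j$, and the stated bounds follow. □

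### 4.2. Proof of Theorem 2

**The worst case.** Let the routine return a circuit for $A(C_j,\cdot)$, with $A$ as in Proposition 2.2(1). By Lemma 4.3, the procedure decides $L$ with bounded error. We have $\sigma_j\le\sigma_{j-1}^{O(1)}$, so the running time is $(n+2^{2^t})^{2^{O(t)}}=n^{2^{O(t)}}$.

**The average case.** Fix a samplable ensemble $\{Z_n\}$, and let $A$ be as in Lemma 2.3. Put $B_j=\sigma_0^{c^j}$ for a constant $c$ to be chosen. In stage $j$, the routine returns a circuit for $A(1^{B_j},C_j,\cdot)$.

Let $e_j$ be the program that samples $z\leftarrow Z_n$, runs the procedure until it produces $C_j$, and outputs $C_j$. It is specified by a fixed text and the numbers $n,j,c$. Its length is therefore $O(\log n+\log c)$, which is at most $\log B_j$ for large $c$.

We claim that, for a constant $b'$ independent of $c$ and for large $c$, the program $e_j$ halts within $B_j$ steps and $\sigma_j\le B_j^{b'}$. The second bound holds for $j=0$. If it holds for $j-1$, then $e_j$ runs in time $B_{j-1}^{O(b')}$, which is at most $B_{j-1}^c=B_j$ for large $c$. In particular $|C_j|\le B_j$, and also $\sigma_{j-1}\le B_j$. Hence $\rho_j$ and $\sigma_j$ are bounded by fixed polynomials in $B_j$. These polynomials depend on neither $b'$ nor $c$, so we may choose first $b'$ and then $c$.

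Lemma 2.3 now applies to each $e_j$. By Lemma 4.3, the procedure outputs $\perp$ on $z\leftarrow Z_n$ with probability at most $1/100+t/B_1\le1/20$ for large $n$. On every input it outputs the wrong bit with probability at most $1/20$. Its running time is $B_t^{O(1)}=n^{2^{O(t)}}$. □

### 4.3. Proof of Theorem 1

The next lemma applies the idea of [8, 17] to the heuristic just constructed.

**Lemma 4.4.** *Suppose that an* **NP**-*complete language $L$ has a $t$-round reduction to learning, and that one-way functions do not exist. Then one probabilistic algorithm inverts every circuit of description length $N$ with probability $3/4$, in time*
$$g(N)=N^{2^{O(t(p(N)))}}$$
*for some polynomial $p$.*

*Proof.* Let $G$ and $d$ be as in Proposition 2.2(3). Let $K$ be the set of all outputs of $G$, over all circuits and seeds. Then $K\in\mathbf{NP}$. It contains at most $2^{N+d(N)}$ strings of length $4d(N)$, which is at most a quarter of them.

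Let $\varphi$ be a Karp reduction from $K$ to $L$. Let $p(N)$ be an increasing polynomial that bounds its output length on strings of length $4d(N)$. For $n=p(N)$, let $Z_n$ be the image under $\varphi$ of a uniform string of that length. For other $n$, let $Z_n$ be the empty string. Take the errorless heuristic for this ensemble from Theorem 2(2).

Define a test $T$ that accepts $y$ when the heuristic outputs $0$ on $(\varphi(y),1^{p(N)})$. Every $y\in K$ is accepted with probability at most $1/20$. For large $N$, a uniform $y$ is accepted with probability at least $1-1/4-1/20-1/20$. Thus $T$ has advantage at least $1/2$ against $G(C,\cdot)$ for *every* $C$ of length $N$. The algorithm $B^T$ is the required inverter. The finitely many remaining circuits are handled by exhaustive search. □

*Proof of Theorem 1.* If $\mathbf{NP}\subseteq\mathbf{BPP}$, the search-to-decision reduction inverts every polynomial-time function. For the remaining statements, assume that one-way functions do not exist. Run the procedure of Section 4.1 with the inverter of Lemma 4.4. By Lemma 4.3 it decides $L$ on every input, and $\sigma_j\le g(\sigma_{j-1}^b)^{O(1)}$.

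If $t$ is constant, then $g$ is a polynomial, and so is the total running time. Hence $\mathbf{NP}\subseteq\mathbf{BPP}$.

If $t=o(\log\log n)$, then $\log g(N)=(\log N)^{1+o(1)}$. For large $n$ we therefore have $\log\sigma_j\le(\log\sigma_{j-1})^2$ and $\sigma_0\le2n$. It follows that
$$\log\sigma_t\le(\log 2n)^{2^{t(n)}}=2^{(\log n)^{o(1)}}=n^{o(1)} .$$
So $L$, and with it every language in **NP**, is in $\mathbf{BPTIME}(2^{n^{o(1)}})$. □

**Remark 4.5.** Consider a reduction in the sense of [1] whose running time is polynomial in $|z|$ and the total length of the answers. Suppose that the number and sizes of its samplers are bounded by a fixed polynomial in $|z|$. Using Lemmas 2.4 and 4.4, we can answer each sampler directly with a predictor. For a large enough polynomial $w$, Markov's inequality shows that all answers are $\varepsilon$-good with probability $99/100$. The total time is $g(n^{O(1)})^{O(1)}$. For such reductions, Theorem 1(2) therefore holds for all $t=o(\log n)$.

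## 5. Unbounded Adaptivity Relative to an Oracle

We now prove Theorem 3. We choose an oracle $\mathcal O$ at random and show that each item holds with probability one. All circuits in this section, including concepts and hypotheses, may have oracle gates.

### 5.1. The oracle

For each $\ell\ge2$, put $\lambda=\ell^3$ and fix a linear code $\mathrm{Enc}:\{0,1\}^\lambda\to\{0,1\}^{\lambda'}$ with $\lambda'=O(\lambda)$. We require polynomial-time encoding, and polynomial-time decoding from a constant fraction $\theta>0$ of errors [20]. By padding with zeros, we may assume that $\lambda'$ is a power of two.

*Tower* $\ell$ has *levels* $i=1,\dots,t(\ell)$. Level $(\ell,i)$ consists of a random function $f_{\ell,i}:\{0,1\}^\lambda\to\{0,1\}^\lambda$ and random permutations $\pi_{\ell,i,1},\dots,\pi_{\ell,i,\lambda'}$ of $\{0,1\}^\lambda$. All these choices are independent. The *price* of the level is $\ell^{2^i}$. We also set $f_{\ell,0}\equiv0^\lambda$.

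A *ticket* is a tuple $(\ell,i,r,v)$ with $0\le i\le t(\ell)$ and $r,v\in\{0,1\}^\lambda$. It is *valid* if $v=f_{\ell,i}(r)$, and it is a *top* ticket if $i=t(\ell)$. The oracle answers three kinds of queries.

- $\mathsf{Test}$ takes a ticket and reports whether it is valid.
- $\mathsf{Sample}$ takes a ticket $(\ell,i,r,v)$ with $i<t(\ell)$ and an index $j\le\lambda'$. If the ticket is valid, it returns $u=\pi_{\ell,i+1,j}(r)$ and the bit $\mathrm{Enc}(f_{\ell,i+1}(u))_j$. Otherwise it returns $\perp$.
- $\mathsf{Compute}(M,1^T,W)$ runs the deterministic machine $M$ in space $T$. It returns the final memory contents, or $\perp$ if $M$ does not halt within that space. The machine may read entries of every level of price at most $T$, and of every tower for which the list $W$ contains a valid top ticket. Other reads return $\perp$, and $M$ has no other access to $\mathcal O$.

Answers have polynomial length, so they can be supplied bit by bit by a Boolean oracle.

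The language $L$ has two parts. A string $1C$ is in $L$ if $C$ is a satisfiable oracle circuit. A string $z$ of length $n\ge2$ that begins with $0$ is in $L$ if the first bit of $f_{n,t(n)}(r_z)$ is $1$, where $r_z=z0^{n^3-n}$. Membership in the second part can be certified with $\mathsf{Test}$. Hence $L$ is $\mathbf{NP}^{\mathcal O}$-complete.

### 5.2. The reduction

*Proof of Theorem 3(1).* On an input of length $n$, it suffices to find a valid top ticket for every tower $\ell\le n$. Indeed, oracle queries of length at most $n$ can be answered in space $\mathrm{poly}(n)$ by reading these towers. With the tickets, one $\mathsf{Compute}$ query therefore decides $L$.

We treat the towers in parallel, with accuracy $\varepsilon=\theta^{t(n)}/(2t(n))\ge1/\mathrm{poly}(n)$. Fix $\ell$. After round $i$ we will have a circuit $F_i$ that differs from $f_{\ell,i}$ on some fraction $\alpha_i$ of inputs. We start with $F_0\equiv0^\lambda$ and $\alpha_0=0$.

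The sampler of round $i$ chooses $(r,j)$ uniformly and calls $\mathsf{Sample}$ on $(\ell,i-1,r,F_{i-1}(r))$ and $j$. If the answer is $(u,y)$, it outputs the example $(1,u,j)$ with label $y$. Otherwise it outputs the all-zero example with label $0$.

These labels agree with the concept that maps $(1,u,j)$ to $\mathrm{Enc}(f_{\ell,i}(u))_j$ and everything else to $0$. This concept has size $\mathrm{poly}(\ell)$, since it can call $\mathsf{Compute}$ with a hardwired top ticket. We pad the examples so that its size is at most the square of their length, as in [1].

Let $h$ be an $\varepsilon$-good answer. The pair $(\pi_{\ell,i,j}(r),j)$ is uniform, and it gives the sampler's example unless $F_{i-1}(r)$ is wrong. So $h(1,u,j)$ is wrong for at most an $\varepsilon+\alpha_{i-1}$ fraction of pairs $(u,j)$. Let $F_i(u)$ be the decoding of $(h(1,u,j))_{j\le\lambda'}$. Markov's inequality gives
$$\alpha_i\le(\varepsilon+\alpha_{i-1})/\theta ,$$
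and hence $\alpha_i\le i\varepsilon\theta^{-i}\le1/2$. After round $t(\ell)$, test the tickets $(\ell,t(\ell),r,F_{t(\ell)}(r))$ for $10n$ random values of $r$. This finds a valid ticket for every tower except with probability $n2^{-10n}$.

The example lengths are $\mathrm{poly}(n)$, and each sampler calls only the preceding hypothesis. Thus the whole reduction runs in polynomial time when the learner does. By Claim 4.2, it also gives a reduction in the sense of Definition 4.1. □

### 5.3. Few tickets can be discovered

An oracle algorithm is *$N$-bounded* if each of its queries has length at most $N$ and their total length is at most $N^3$. It may be randomized, and its computation is unrestricted.

Split its queries into *steps*. There is one step for checking each submitted ticket, and one more for answering a $\mathsf{Sample}$ query whose ticket is valid. This gives at most $H=2N^3$ steps.

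At any step, call a level *hidden* if its price exceeds $N$ and no valid top ticket for its tower has yet been submitted. Level $0$ is never hidden. A *discovery* is the first submission of a valid ticket whose level is hidden at that step.

**Lemma 5.1.** *For all large $N$, every fixed $N$-bounded algorithm makes at least $N$ discoveries with probability at most $N^{-3N}$, over $\mathcal O$ and its coins.*

*Proof.* We reveal additional information during the execution. Each level is revealed in full as soon as it is not hidden. Once the tickets in a $\mathsf{Compute}$ query have been checked, its answer is then determined by revealed information.

We also *expose* certain values $f_{\ell,i}(u)$ in hidden levels. Call a step *lucky* in either of the following cases, and expose the value concerned.

- It checks a valid ticket for an unexposed value in a hidden level.
- It evaluates a permutation of a hidden level at a new argument, and the result $u$ was already returned by an earlier $\mathsf{Sample}$ step for that level.

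Condition on the history, including the additional information. Each observation about a hidden level constrains a single function value or a single permutation, so these objects remain independent. Each permutation is uniform subject to at most $H$ known values. Each unexposed function value is uniform subject to at most one linear equation, coming from $\mathsf{Sample}$, and at most $H$ inequalities, coming from invalid tickets. A step concerning a hidden level of tower $\ell$ is therefore lucky with conditional probability at most
$$\max\left(\frac1{2^{\lambda-1}-H},\ \frac H{2^\lambda-H}\right)\le\frac{4H}{2^\lambda}, \tag{2}$$
provided that $H\le2^{\lambda-2}$.

If tower $\ell$ has a hidden level, then $N<\ell^{2^{t(\ell)}}\le\ell^\ell\le2^{\ell^2}$. Hence $\ell>\sqrt{\log N}$ and $2^\lambda>N^\ell$. For large $N$, the proviso holds and (2) is at most $N^{-7}$. A union bound over sets of $N$ steps shows that $N$ lucky steps occur with probability at most $(HN^{-7})^N\le N^{-3N}$.

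Distinct discoveries concern distinct function values. Each of these values is exposed by a lucky step, and a lucky step exposes at most one value. So the number of discoveries is at most the number of lucky steps. □

### 5.4. Hardness on average

*Proof of Theorem 3(2).* Fix a probabilistic machine, clocked to $N=n^{2^{t(n)}}-1$ steps on inputs of length $n$. Let $X_z$ be $1$ if it decides $z$ correctly and $-1$ otherwise.

Take distinct $n$-bit strings $z,z'$ beginning with $0$, and run the machine on both with independent coins. This is an $N$-bounded algorithm, and we use the notation of the preceding proof. Level $(n,t(n))$ is initially hidden. Every hidden level belongs to a tower $\ell\ge n$, since $t$ is nondecreasing. Moreover, $H\le2^{3n^2+1}$.

By (2), a lucky step occurs with probability at most $4H^2/2^{n^3}$. The probability that $\mathsf{Sample}$ returns the point $r_{z'}$ in level $(n,t(n))$ before any lucky step is at most $2H/2^{n^3}$.

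Suppose that neither event occurs. Then that level is still hidden. Given the history and $f_{n,t(n)}(r_z)$, the value $f_{n,t(n)}(r_{z'})$ is uniform over all but at most $H$ strings. Its first bit therefore has bias $O(H/2^{n^3})$. Altogether, $|\mathbb E[X_zX_{z'}]|\le2^{-n}$ for large $n$.

Let $\alpha(\mathcal O)$ be the mean of $X_z$ over the coins and a random $z$ beginning with $0$. Two independent choices of $z$ coincide with probability $2^{1-n}$, so $\mathbb E[\alpha^2]\le3\cdot2^{-n}$. Thus $\Pr[|\alpha|>2^{-n/4}]\le3\cdot2^{-n/2}$. The success probability of the machine is $(1+\alpha)/2$. The claim follows from the Borel–Cantelli lemma, since there are countably many machines. □

### 5.5. Inverting every circuit

*Proof of Theorem 3(3).* Let $C$ be an oracle circuit with $|C|=N$. Running $C$ on $N^2$ independent uniform inputs is an $N$-bounded algorithm. Call $C$ *tame* for $\mathcal O$ if these runs make at least $N$ discoveries with probability at most $1/N$ over the inputs.

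By Lemma 5.1 and Markov's inequality, some circuit of length $N$ fails to be tame with probability at most $2^N N^{1-3N}$. These bounds have a finite sum. So, with probability one, all sufficiently long circuits are tame. Fix such an oracle and such a circuit.

**Learning the tickets.** Given $(C,y)$, the inverter chooses $\nu\in\{0,\dots,N^2-1\}$ uniformly and runs $C$ on $\nu$ random inputs. Using $\mathsf{Test}$, it forms the list $W$ of valid tickets submitted in these runs. For each non-top ticket in $W$, it records the answers of $\mathsf{Sample}$ for all indices $j$. From now on, "hidden" refers to the end of these $\nu$ runs.

For queries of length at most $N$, define $\mathcal O_W$ in the same way as $\mathcal O$, except that a ticket outside $W$ whose level is hidden is treated as invalid. Let $\beta$ be the fraction of inputs on which $C^{\mathcal O}$ and $C^{\mathcal O_W}$ differ.

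On such an input, the first ticket that the two oracles treat differently would be a discovery in run $\nu+1$. By tameness, the expected number of runs containing a discovery, out of $N^2$ runs, is at most $N+N^2/N$. Since $\nu$ is uniform,
$$\mathbb E[\beta]\le2/N. \tag{3}$$

**Computing the modified oracle.** We claim that $\mathcal O_W$ is computable in space $\mathrm{poly}(N)$ from $W$, the recorded answers, the levels of price at most $N^2$, and the towers that have a top ticket in $W$.

- A ticket is checked by looking in $W$, or by reading its level if that level is not hidden.
- Consider a $\mathsf{Sample}$ query with an accepted ticket. If the ticket is in $W$, the answer was recorded. Otherwise its level $i$ is not hidden. Then either the tower has a top ticket in $W$, or $\ell^{2^i}\le N$. (For $i=0$ this holds because the ticket has length at most $N$.) In the second case, level $i+1$ has price at most $N^2$.
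- A $\mathsf{Compute}$ query reads only levels of price at most $N$ and towers with an accepted top ticket. No level of such a tower is hidden.

**Inverting.** It follows that one $\mathsf{Compute}$ query, with the list $W$ and a polynomial space bound $T\ge N^2$, can count and enumerate the preimages of $y$ under $C^{\mathcal O_W}$. The inverter includes $2N$ random bits in this query. They select a preimage $r'$, if one exists, from a distribution within distance $2^{-N}$ of uniform. The inverter outputs $r'$.

Fix $W$, and let $y=C^{\mathcal O}(r)$ for uniform $r$. Except with probability $\beta$, this equals $y'=C^{\mathcal O_W}(r)$. An exactly uniform preimage of $y'$ under $C^{\mathcal O_W}$ is itself uniformly distributed. So, except with probability $\beta$, it is also a preimage of $y'$ under $C^{\mathcal O}$. By (3), the inverter succeeds with probability at least $1-4/N-2^{-N}$.

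For any polynomial-time family $\{f_z\}$, we can compute from $z$ an oracle circuit for $f_z$ of length at least $|z|$. Hence no such family is auxiliary-input one-way. □

## A. Standard Facts

**Fact A.1** (Azuma–Hoeffding inequality; see [10]). *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{k+1}$ be a filtration. Let $X_i\in\{0,1\}$ be $\mathcal F_{i+1}$-measurable, and put $Y=\sum_{i\le k}(X_i-\mathbb E[X_i\mid\mathcal F_i])$. For $a>0$, each of the events $Y\ge a$ and $Y\le-a$ has probability at most $\exp(-2a^2/k)$.*

*Proof of Lemma 2.3.* Define a function $U$ on triples of $N$-bit strings, ignoring any leftover input bits. The first $\lfloor\log N\rfloor+1$ bits of the first string encode a program $e$ of length at most $\log N$, padded with $10\cdots0$. Run $e$ for $N$ steps, using the second string as its coins. If it outputs a circuit $C$, let $r$ be the prefix of the third string of the appropriate length, and output $(1^N,e,C,C(r))$. Otherwise output $(1^N,e,\perp)$.

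By Proposition 2.2(1), some PPT algorithm inverts $U$ with failure probability at most $1/(8N^2)$ for all large $N$. Each program is selected with probability at least $1/(2N)$. Conditioned on any one program, the failure probability is therefore at most $1/(4N)$. By Markov's inequality, the failure probability conditioned also on $C$ exceeds $1/4$ with probability at most $1/N$ over $C$.

On input $(1^N,C,y)$, the algorithm $A$ runs this inverter on $(1^N,e,C,y)$ for each of the at most $2N$ programs $e$. It returns any string $r$ so obtained that satisfies $C(r)=y$. □
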